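# Newscast EM by a weighted variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that each M-step of Newscast EM, the gossip algorithm of Kowalczyk and Vlassis, converges exponentially fast. The idea is to count a node's squared error twice once that node has initiated its contact of the current cycle. A single identity then shows that a cycle multiplies the expected variance by at most $1/2$ if the nodes act in any order, and by at most $1/(2\sqrt e)$ if they act in random order. The second case gives the published number of cycles, with its constant $0.581$, for every network size. We also show that this constant is false without an assumption on the order.

## 1 Introduction

When data are spread over a large network, many learning tasks reduce to computing averages. Gossip protocols do this without a coordinator, by letting pairs of nodes repeatedly replace their values with the midpoint. Newscast EM [1] fits a Gaussian mixture in this way. Its main guarantee is that all nodes approach the result of the centralized M-step exponentially fast [1, Theorem 2]. Behind this is a bound for averaging [1, Theorem 1]: for $n$ values of variance $\sigma^2$,

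$$
\Big\lceil 0.581\,\log_2\frac{n\sigma^2}{\varepsilon^2\delta}\Big\rceil \tag{1}
$$

cycles should bring every node within $\varepsilon$ of the mean, with probability $1-\delta$. In a cycle, each node initiates one contact. The constant comes from a variance reduction factor of $1/(2\sqrt e)$ per cycle.

Quadratic potentials are the standard tool for such results. Kempe, Dobra and Gehrke [2] use one that halves in each round of their push-sum protocol. For independently drawn pairs, the variance itself contracts at a known rate per contact [3, 4, 5]. The difficulty in Newscast is that the initiators of a cycle are not independent. Jelasity, Montresor and Babaoglu [6] obtain $1/(2\sqrt e)$ as $E[2^{-\varphi}]$, where $\varphi=1+\mathrm{Poisson}(1)$ approximates the number of contacts of a node, under simplifying independence assumptions. The proof in [1] unrolls an inhomogeneous recursion over a cycle and estimates the resulting sum, but that estimate is invalid (Section 5). A further derivation is attributed in [1] to the report [7], which we have not been able to consult.

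In this paper we change the potential so that there is no sum to estimate and no approximation to make. The proof needs only the expansion of a square, and it relies on no earlier result. It gives the convergence theorem for Newscast EM under every order of initiators, and it gives (1) when the order in each cycle is random. The examples in Section 5 show why (1) needs a condition on the order. They play no part in the convergence proof.

## 2 Gaussian mixtures and the M-step

Node $i\in\{1,\dots,n\}$ holds a point $x_i\in\mathbb R^d$ and responsibilities $q_i(s)$ for the mixture components $s=1,\dots,k$. These are positive: they are initialized so, and each E-step replaces them with Gaussian posteriors. The centralized M-step returns $\theta=\{\pi_s,m_s,C_s\}_{s=1}^k$, where

$$
\pi_s=\frac1n\sum_i q_i(s),\qquad
m_s=\frac1{n\pi_s}\sum_i q_i(s)x_i,\qquad
C_s=\frac1{n\pi_s}\sum_i q_i(s)x_ix_i^\top-m_sm_s^\top. \tag{2}
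$$

We regard tuples of scalars, vectors and matrices as vectors, with Euclidean norm $|\cdot|$.

## 3 Newscast averaging and the weighted variance

Let the nodes hold vectors $v_1,\dots,v_n$ with mean $\mu$ and variance $\sigma^2=\frac1n\sum_i|v_i-\mu|^2$. We assume $\sigma>0$, since otherwise all nodes already agree. Node $i$ starts from the estimate $\mu_i=v_i$. As in the analysis of [1], contacts occur one at a time and partners are uniform.

---

**One cycle of uniform Newscast**

Let the set of *waiting* nodes be $W=\{1,\dots,n\}$. Until $W$ is empty:

1. Select an initiator $i\in W$.
2. Draw $j$ uniformly from $\{1,\dots,n\}$, independently of everything so far.
3. Replace both $\mu_i$ and $\mu_j$ with $(\mu_i+\mu_j)/2$, and remove $i$ from $W$.

---

The selection in step 1 may follow any rule, even one that depends on the past. We call the order *random* if, given the past, $i$ is always uniform in $W$. This happens, for instance, if each node acts at an independent uniform time within each cycle.

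Write $u_i=\mu_i-\mu$. Contacts preserve $\sum_i u_i=0$. Let $\Phi_t$ be the value of $\Phi=\sum_i|u_i|^2$ after $t$ cycles.

**Lemma 1.** *We have $E[\Phi_{t+1}]\le\lambda E[\Phi_t]$, where $\lambda=\frac12$ for any order, and $\lambda=\frac12(1-\frac1{2n})^n\le\frac1{2\sqrt e}$ for random order.*

*Proof.* Consider the weighted variance

$$
\Psi=\sum_{l\in W}|u_l|^2+2\sum_{l\notin W}|u_l|^2 .
$$

It equals $\Phi_t$ when the cycle starts and $2\Phi_{t+1}$ when it ends. A contact from $i\in W$ to $j$ changes it by

$$
\Delta\Psi=2\langle u_i,u_j\rangle-
\begin{cases}
|u_j|^2, & j\notin W,\\[2pt]
\frac14|u_i+u_j|^2, & j\in W.
\end{cases} \tag{3}
$$

Indeed, if $j\notin W$, then $|u_i|^2+2|u_j|^2$ becomes $|u_i+u_j|^2$. If $j\in W\setminus\{i\}$, then $|u_i|^2+|u_j|^2$ becomes $\frac34|u_i+u_j|^2$. If $j=i$, then $|u_i|^2$ becomes $2|u_i|^2$.

The inner product in (3) averages to zero over $j$. So $E[\Psi]$ does not increase during the cycle, which is the first claim.

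For random order we also average over $i\in W$. Since

$$
\sum_{i,j\in W}|u_i+u_j|^2=2|W|\sum_{j\in W}|u_j|^2+2\Big|\sum_{j\in W}u_j\Big|^2\ \ge\ 2|W|\sum_{j\in W}|u_j|^2,
$$

we get

$$
E[\Delta\Psi\mid\text{past}]\le-\frac1n\Big(\sum_{j\notin W}|u_j|^2+\frac12\sum_{j\in W}|u_j|^2\Big)=-\frac{\Psi}{2n}.
$$

Each of the $n$ contacts therefore multiplies $E[\Psi]$ by at most $1-\frac1{2n}$. $\square$

The proof explains both parts of the constant. The factor $1/2$ comes from the doubling of the weights, and the factor $1/\sqrt e$ from the steady decay of $\Psi$.

**Theorem 1.** *Let $\varepsilon>0$ and $0<\delta<1$. Put $c=0.581$ for random order and $c=1$ for any order. With probability at least $1-\delta$, we have $\max_i|\mu_i-\mu|\le\varepsilon$ after*

$$
\tau(\varepsilon,\delta)=\max\Big\{0,\Big\lceil c\log_2\frac{n\sigma^2}{\varepsilon^2\delta}\Big\rceil\Big\}
$$

*cycles, and at all later times.*

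*Proof.* In both cases $\lambda\le2^{-1/c}$, because $1/\log_2(2\sqrt e)=0.5809\ldots$. Hence $E[\Phi_\tau]\le2^{-\tau/c}n\sigma^2\le\varepsilon^2\delta$. By Markov's inequality, $\max_i|u_i|^2\le\Phi_\tau\le\varepsilon^2$ with probability at least $1-\delta$. Taking midpoints never increases $\max_i|u_i|$. $\square$

For the example in [1], where $n=10^4$, $\sigma=1$, $\varepsilon=10^{-10}$ and $\delta=0.05$, this gives the same 49 cycles in random order, and 85 cycles in any order.

## 4 Convergence of the Newscast EM algorithm

The E-step of Newscast EM is local, so only the M-step involves communication.

---

**The M-step of Newscast EM** [1]

1. For each $s$, node $i$ sets $\pi_{si}=q_i(s)$, $m_{si}=x_i$ and $\tilde C_{si}=x_ix_i^\top$.
2. The nodes run cycles of contacts as in Section 3. When $i$ contacts $j$, both replace their three estimates for each $s$ with
$$
\frac{\pi_{si}+\pi_{sj}}2,\qquad
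\frac{\pi_{si}m_{si}+\pi_{sj}m_{sj}}{\pi_{si}+\pi_{sj}},\qquad
\frac{\pi_{si}\tilde C_{si}+\pi_{sj}\tilde C_{sj}}{\pi_{si}+\pi_{sj}}.
$$
3. The model of node $i$ is $\theta_i=\{\pi_{si},\,m_{si},\,\tilde C_{si}-m_{si}m_{si}^\top\}_{s=1}^k$.

---

As observed in [1], step 2 is ordinary averaging of the vectors

$$
\mu_i=\{\pi_{si},\ \pi_{si}m_{si},\ \pi_{si}\tilde C_{si}\}_{s=1}^k .
$$

Let $\mu$ and $\sigma^2$ be their initial mean and variance. Let $g$ apply the map

$$
(a,b,B)\mapsto(a,\ b/a,\ B/a-bb^\top/a^2)
$$

to each component. Then $\theta_i=g(\mu_i)$, and (2) says that $\theta=g(\mu)$.

On the closed ball of radius $R=\frac12\min_s\pi_s$ about $\mu$, the map $g$ is smooth. It therefore has a Lipschitz constant $L$ there, and we take $L\ge1/R$. Since $\theta$ determines $\mu$, the constant $L$ depends only on $\theta$ and not on the network size.

**Theorem 2.** *In every M-step, and for any order, all local models converge exponentially fast to $\theta$. More precisely, given the responsibilities at the start of the step, and with $\lambda$ and $\tau$ as in Section 3:*

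1. *For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, we have $\max_i|\theta_i-\theta|\le\varepsilon$ after $\tau(\varepsilon/L,\delta)$ cycles and at all later times.*
2. *For each $\rho>\sqrt\lambda$, the error $\max_i|\theta_i-\theta|$ after $t$ cycles is almost surely $o(\rho^t)$.*

*Proof.* If $|\mu_i-\mu|\le1/L$, then $|\theta_i-\theta|\le L|\mu_i-\mu|$. So the first claim follows from Theorem 1. By Lemma 1, the sum $\sum_t\rho^{-2t}\Phi_t$ has finite expectation. Its terms thus tend to zero almost surely, which gives the second claim. $\square$

## 5 Examples: the role of the order

In [1] the order $1,\dots,n$ is assumed without loss of generality, so the constants there are claimed for every order. We show that neither the factor $1/(2\sqrt e)$ nor the bound (1) holds in that generality. All data in this section are scalar, and $\alpha=1-\frac1{2n}$.

A contact lowers $\Phi$ by $\frac12(u_i-u_j)^2$. Averaging over $j$ gives the recursion used in [1],

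$$
E[\Phi'\mid\text{past},i]=\alpha\Phi-\tfrac12u_i^2. \tag{4}
$$

Dropping the last term gives the valid but weaker factor $1/\sqrt e$ per cycle. To gain another factor $1/2$, equations (7)–(8) of [1] treat the $u_i$ as the errors at the start of the cycle. However, node $i$ may have been contacted before its turn, and its error may have shrunk.

For a concrete failure, take the data $(0,0,1,-1)$ and the order $1,2,3,4$. Nodes 1 and 2 both hold $0$ at their turns. After these turns, $E[u_3^2]=E[u_4^2]=(13/16)^2$ and $E[u_3u_4]=-(3/4)^2$. At the turn of node 4 we then have $E[u_4^2]=\frac34\cdot\frac{169}{256}+\frac1{16}\cdot\frac{50}{256}=\frac{1039}{2048}$. By (4),

$$
\frac{E[\Phi_1]}{\Phi_0}=\Big(\frac78\Big)^4-\frac14\Big(\frac78\cdot\frac{169}{256}+\frac{1039}{2048}\Big)=\frac{645}{2048}>0.314>\frac1{2\sqrt e}.
$$

The excess can persist over many cycles.

**Proposition 1.** *Let the cycles alternate between the orders $n,\dots,1$ and $1,\dots,n$. For every sufficiently large $n$, there are data, $\varepsilon$ and $\delta$ for which, after the number of cycles in (1), $P[\max_i|\mu_i-\mu|>\varepsilon]>\delta$.*

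*Proof.* Write $E_p$ for expectation when the data form the $p$-th unit vector $e_p\in\mathbb R^n$.

*One cycle.* Consider a single cycle in the order $1,\dots,n$. All estimates are nonnegative, so $(\mu_r+\mu_l)^2\ge\mu_r^2+\mu_l^2$. By induction, the moments $E_p[\mu_l^2]$ are at least the numbers $a_l$ that start from $a=e_p$ and change at turn $r$ by

$$
a_r'=\frac{a_r}4+\frac N{4n},\qquad
a_l'=\Big(1-\frac3{4n}\Big)a_l+\frac{a_r}{4n}\quad(l\ne r),\qquad\text{where } N=\sum_l a_l .
$$

Summing gives $N'\ge\alpha N-a_r/2$.

Let $b_r$ be the value of $a_r$ just before turn $r$. Then $b_r=0$ for $r<p$, and $b_p=(1-\frac3{4n})^{p-1}$. After turn $p$, all waiting nodes have $a_l=b_p/(4n)$, and each further turn multiplies their common value by $\alpha$. So $b_r=\alpha^{r-p-1}b_p/(4n)$ for $r>p$. Since $\Phi=\sum_l\mu_l^2-1/n$, its expectation $h_p$ after the cycle satisfies

$$
h_p\ge\alpha^n-\frac{b_p}2\Big(\alpha^{n-p}+\frac{n-p}{4n}\alpha^{n-p-1}\Big)-\frac1n=w(p/n)+O(1/n),
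$$

uniformly in $p$. Here $w(y)=e^{-1/2}\big(1-\frac{5-y}8e^{-y/4}\big)$, which is positive on $[0,1]$. Direct integration gives

$$
\int_0^1w=\frac1{2\sqrt e},\qquad \int_0^1w^2=\frac{13-8e^{-1/2}}{32e}>0.0936. \tag{5}
$$

Hence $\sum_ph_p^2\ge0.093\,n$ for large $n$. Fix such an $n$.

*Many cycles.* Let $A$ be the random matrix applied by a cycle in the order $1,\dots,n$. Each contact applies a symmetric matrix, so a cycle in the reverse order has the law of $A^\top$. Under the trace inner product, the map $T(X)=E[A^\top XA]$ has adjoint $T^*(X)=E[AXA^\top]$. A pair of cycles applies $T^*T$ to the second moment matrix of the errors.

Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. The initial error vectors $\Pi e_p$ have second moment matrices that sum to $\Pi$. Also $|\Pi|^2=n-1$, and $T(\Pi)$ has diagonal entries $h_p$. Jensen's inequality in an eigenbasis of the positive semidefinite operator $T^*T$ gives

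$$
\sum_pE_p[\Phi_{2t}]=\langle\Pi,(T^*T)^t\Pi\rangle\ge|\Pi|^2\Big(\frac{|T(\Pi)|^2}{|\Pi|^2}\Big)^t\ge0.093^{\,t}. \tag{6}
$$

*Contradiction.* Suppose that (1) always suffices. Put $\beta=2^{-1/0.581}$, and let $M_t\le1$ be the value of $\max_iu_i^2$ after $t$ cycles from $e_p$. For $y>\beta^t$, take $\varepsilon^2=y$ and $\delta=\beta^t\Phi_0/y$, noting that $\Phi_0<1$. Then (1) equals $t$, so $P[M_t>y]\le\beta^t/y$. Integrating over $y\in[0,1]$ yields

$$
E_p[\Phi_t]\le nE_p[M_t]\le n\beta^t\big(1+t\ln(1/\beta)\big).
$$

Since $\beta^2<0.092$, this contradicts (6) as $t\to\infty$. $\square$

The same calculation shows that $1/(2\sqrt e)$ is the best factor for random order that is valid for all $n$. With data $e_1$, the turn of node 1 is uniform, so (5) gives $E[\Phi_1]=\frac1n\sum_ph_p\ge1/(2\sqrt e)-O(1/n)$.

## 6 Summary and extensions

Doubling the weight of the nodes that have taken their turn reduces the analysis of Newscast to identity (3). This identity gives exponential convergence of every M-step under any order. Under random order it also gives the variance factor and the number of cycles stated in [1], neither of which holds for all orders.

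Two questions are not settled here. If one fixed order is repeated in every cycle, we prove Theorem 1 only with $c=1$. The one-cycle factor $1/(2\sqrt e)$ is false in that case, but we have neither proved nor refuted (1) for it. Also, like the analysis in [1], ours assumes uniform partners. With partners drawn from local caches, the inner product in (3) need not average to zero, and it would have to be controlled through the cache protocol.

## References

[1] W. Kowalczyk and N. Vlassis. Newscast EM. In *Advances in Neural Information Processing Systems 17*. MIT Press, 2005.

[2] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *Proc. 44th IEEE Symp. on Foundations of Computer Science*, 2003.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Trans. on Information Theory*, 52(6):2508–2530, 2006.

[4] D. Aldous and D. Lanoue. A lecture on the averaging process. *Probability Surveys*, 9:90–102, 2012.

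[5] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang. A phase transition for repeated averages. *Annals of Probability*, 50(1):1–17, 2022. arXiv:1911.02756.

[6] M. Jelasity, A. Montresor, and O. Babaoglu. Gossip-based aggregation in large dynamic networks. *ACM Trans. on Computer Systems*, 23(3):219–252, 2005.

[7] M. Jelasity, W. Kowalczyk, and M. van Steen. Newscast computing. Technical Report IR-CS-006, Vrije Universiteit Amsterdam, 2003.
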